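# Meta-PAC Learning for Bounded Combinations of Halfspaces and Modular Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Nanashima (COLT 2020) stressed how few concept classes are known to be PAC learnable in polynomial time, the main examples being halfspaces and modular linear equations over low-degree features. He showed that deciding learnability is hard in general unless all small circuits are non-uniformly learnable, and asked about other settings.

We study the classes obtained by applying a fixed top gate to constantly many halfspaces and modular linear forms. We define a condition, *tameness*, that can be checked in polynomial time from the truth table of the top gate. A tame class is exactly as learnable as its pure halfspace part. Under subexponential LWE, every other class is hard to learn with arbitrary hypotheses, provided that no restriction of its top gate is an all-equal test involving two different primes.

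This proviso holds for every weighted vote of halfspaces and prime-power modular gates, and for every top gate when only one prime occurs. For these families with at most one halfspace, subexponential LWE therefore gives an exact, efficiently decidable dichotomy. For example, the majority of three gates modulo 2, 3 and 5 is hard to learn.

**Keywords:** PAC learning, meta-PAC learning, dichotomy, halfspaces, modular gates, learning with errors.

## 1. Introduction

Two algorithms account for much of distribution-free learning in polynomial time. Linear programming learns halfspaces (Blumer et al., 1989), and linear algebra learns modular equations (Helmbold et al., 1992). Nanashima (2020) asked why it is so difficult to lengthen this list. He formalized the task of recognizing learnable classes as *meta-PAC learning*, and proved that it is hard exactly when circuits are not non-uniformly learnable.

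That proof hides a satisfiability instance in the description of a class. It leaves open whether learnability can be determined for the classes one would actually try next. The obvious candidates combine a few of the gates that we already know how to learn.

The published hardness results for such combinations let the number of gates grow with the dimension (Section 2.4). They do not say whether a particular formula on three gates is learnable. The answer turns out to be sensitive to small changes. Write THR for an unknown halfspace and MOD$_p$ for an unknown linear equation modulo $p$. Then

$$\mathrm{MOD}_2\vee(\mathrm{MOD}_3\wedge\mathrm{THR})$$

is learnable, whereas

$$\mathrm{THR}\vee(\mathrm{MOD}_2\wedge\mathrm{MOD}_3)$$

is hard under subexponential LWE.

We give one criterion that explains such differences. Under the same assumption, it classifies all bounded combinations up to two explicit families that we leave open: functions of several halfspaces alone, and all-equal tests across different primes.

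## 2. Our Results

We use the same prediction model as Nanashima (2020). It is equivalent to ordinary PAC learning with arbitrary efficiently computable hypotheses (Haussler et al., 1988; Schapire, 1990).

**Definition 1 (PAC learning).** A class of Boolean functions on $\{0,1\}^N$ is *learnable* if some polynomial-time algorithm, given polynomially many labeled examples, predicts the label of a fresh example with probability $1/2+1/\mathrm{poly}(N)$. This must hold for every target and every example distribution. The class is *hard* if not even polynomial-size circuits can do this.

**Definition 2 (Gate classes).** Fix $t$ distinct primes. We call these primes and the symbol $\infty$ the *places*. Let $U_\infty=\{0,1\}^r$. For each of the primes let $U_p=(\mathbb Z/p^{\nu}\mathbb Z)^{\mu}$, where $\nu,\mu$ may depend on $p$.

A *top gate* is a function $F:\prod_vU_v\to\{0,1\}$. The class $\mathscr C[F]$ consists of the functions

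$$x\mapsto F\big(h(x),(\ell_p(x))_p\big),\qquad x\in\{0,1\}^N,$$

where $h$ is a tuple of $r$ halfspaces and each $\ell_p$ is an affine map into $U_p$.

The gate $F$ is fixed while $N$ grows. Composite moduli are covered by the Chinese remainder theorem.

### 2.1. A Criterion for Learnability

A *box* is a product $B=\prod_pW_p$ over the primes, with $W_p\subseteq U_p$. For $\xi\in W_p$, the *slice* $\{u\in B:u_p=\xi\}$ is *constant* if $F(h,u)$ has a single value over all $u$ in the slice and all $h\in U_\infty$.

**Definition 3 (Tameness).** Start from the full box and delete constant slices for as long as possible. The remaining box is the *core*. We call $F$ *tame* if there is a function $G:U_\infty\to\{0,1\}$ with $F(h,u)=G(h)$ for all $h$ and all $u$ in the core. If the core is empty, we take $G=0$.

A nonempty sub-box without constant slices survives every deletion, so the core does not depend on the order of deletions. Tameness can be decided in time polynomial in the truth table of $F$.

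**Theorem 4 (Tame gates).** *If $F$ is tame, then $\mathscr C[F]$ is learnable if and only if the pure halfspace class $\mathscr C[G]$ is learnable. In particular, $\mathscr C[F]$ is learnable when $r\le1$.*

### 2.2. Hardness of Gates That Are Not Tame

**Definition 5 (LWE; Regev, 2009).** For $0<\kappa<1$, the assumption $\mathrm{LWE}_\kappa$ is the following. Fix any integer $C\ge2$, let $q$ be the least prime that is at least $n^C$, and let $s\in\mathbb Z_q^n$ be uniform. For all large $n$, no circuit of size $2^{n^\kappa}$ distinguishes independent samples $(a,\langle a,s\rangle+e)$ from uniform samples with advantage $2^{-n^\kappa}$. Here $a\in\mathbb Z_q^n$ is uniform, and $e$ is a centered Gaussian of variance $n$ rounded to an integer.

*Subexponential LWE* is the assumption that $\mathrm{LWE}_\kappa$ holds for every $\kappa<1$.

The best known attacks on these parameters take time $2^{\Omega(n)}$.

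**Definition 6.** The gate $F$ is *unate* if, for every place $v$ and all $\xi,\xi'\in U_v$, one of the functions $F|_{u_v=\xi}$ and $F|_{u_v=\xi'}$ is pointwise at most the other.

An *agreement restriction* on a set $V$ of at least two places chooses values $u_v^0,u_v^1$ for each $v\in V$ and fixes the other places. The resulting function on $\{0,1\}^V$ must be the all-equal function or its negation.

A unate gate has no agreement restriction. Every weighted vote of halfspaces and prime-power modular gates is unate: order the values of a place by their total contribution to the vote. Every monotone function of gates from distinct places is also unate.

Our main theorem is the following.

**Theorem 7 (Hardness).** *Assume subexponential LWE. Suppose that $F$ is not tame and has no agreement restriction on a set containing two primes. Then $\mathscr C[F]$ is hard. It suffices to assume $\mathrm{LWE}_\kappa$ for one $\kappa>1-1/(4t)$.*

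The table gives some instances of Theorems 4 and 7. All gates in a formula have independently chosen parameters.

| Target | Status |
|---|---|
| Any fixed decision list of MOD$_p$ gates, with mixed primes | learnable |
| MAJ(MOD$_2$, MOD$_2$, MOD$_3$) | learnable |
| MAJ(MOD$_2$, MOD$_3$, MOD$_5$) | hard under subexponential LWE |
| MAJ(THR, THR, MOD$_2$) | hard under subexponential LWE |
| If MOD$_2$ then MOD$_3$, else MOD$_5$ | hard under subexponential LWE |
| THR $\oplus$ MOD$_2$ | hard under subexponential LWE |

### 2.3. Determining Polynomial PAC Learnability

**Corollary 8 (Dichotomy).** *Assume subexponential LWE. Let $F$ use at most one halfspace, and suppose that $F$ is unate or uses only one prime. Then $\mathscr C[F]$ is learnable if $F$ is tame, and hard otherwise. Hence learnability of these classes is decidable in polynomial time from the truth table of $F$.*

Under the same assumption, meta-PAC learning for general evaluation circuits is hard (Nanashima, 2020, Theorem 16).

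For a set $V$ of places, let $\mathsf{Agree}_V$ be the class that takes one gate from each place of $V$ (THR or MOD$_p$) and tests whether all their outputs are equal. These classes are the only obstacle to extending Corollary 8 to every top gate with at most one halfspace.

**Corollary 9.** *Under subexponential LWE, the following are equivalent.*

1. *For every $F$ with at most one halfspace, $\mathscr C[F]$ is learnable if and only if $F$ is tame.*
2. *No class $\mathsf{Agree}_V$ with two primes in $V$ is learnable.*

### 2.4. Related Work

**Hardness of learning.** We follow Kearns and Valiant (1994) in placing a decryption function inside the concept class. Klivans and Sherstov (2009) did this with lattice encryption for intersections of $N^\epsilon$ halfspaces. Tiegel (2024) reached $\omega(\log\log N)$ halfspaces under exponential lattice hardness, and Daniely and Vardi (2021) reached $\omega(1)$ halfspaces using local pseudorandom generators. Vardi (2026) derives hardness for juntas and decision trees from subexponential LWE. In each case the number of components is unbounded. Theorem 7 concerns one prescribed top gate of constant size.

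**Classifications.** Learnability has been classified for conjunctive queries (Chen and Valeriote, 2015) and for formulas over a Boolean basis (see ten Cate, 2026), and studied for programs over monoids (Gavaldà et al., 2006). These works fix the available operations and allow arbitrarily large expressions. We fix the expression and allow its bottom gates arbitrary fan-in.

**Borrowed tools.** Our learner combines the greedy method of Rivest (1987) with the closure method of Helmbold et al. (1990, 1992). The polynomials that test a union of intervals come from Klivans and Sherstov (2009) and Tiegel (2024). Saving degree by using several moduli goes back to Barrington et al. (1994). Scaling LWE noise by a plaintext modulus is standard in homomorphic encryption (Brakerski and Vaikuntanathan, 2011).

Our main new ingredient is a way to coordinate the decryption errors of different gates while preserving security. Its analysis uses a halving argument in the style of Littlestone (1988), and its goal resembles the voting puzzles of Aspnes et al. (1994).

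## 3. Discussion and Future Direction

Within the families of Corollary 8, the shortage of learnable classes has a concrete explanation. Unless subexponential LWE fails, one procedure learns everything that can be learned: remove examples by modular linear algebra, then solve a linear program.

Two cases remain open.

The first is $\mathscr C[G]$ for functions of several halfspaces. It includes intersections of two halfspaces, for which the known algorithms take superpolynomial time (see Alman et al., 2026).

The second is $\mathsf{Agree}_V$ with at least two primes. The class $\mathsf{Agree}_{\{2,3\}}$ contains a weak pseudorandom function candidate of Boneh et al. (2018), so we expect hardness. We do not derive it from LWE. Our construction lets two primes compute approximately the same angle, whereas an all-equal test requires exact agreement.

Our hard example distributions depend on the target. The results therefore concern distribution-free learning and make no claim about the uniform distribution.

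## 4. Proof Techniques and Sketches

Theorem 4 and the corollaries are proved in Appendix A. Theorem 7 is proved in Appendices B and C, in three steps.

**Step 1: Finding a committee.** If $F$ is not tame, it contains an agreement restriction or a pattern that we call a *committee*. Some places of a committee vote on a bit. The gate returns that bit even if one voter fails, provided that the remaining places react to which voter failed.

**Step 2: Coordinating errors.** From an LWE ciphertext, each place can compute a guess that is usually correct, using degree sublinear in the dimension. Independent guesses do not suffice, since a learner sees enough examples to meet simultaneous errors. Discarding the offending ciphertexts is not justified either, because that decision depends on the key.

Instead, we encrypt the bit many times and let each voter choose one copy. The encryptor knows which few copies are unreliable. It then uses $O(\log n)$ further ciphertexts, under fresh keys, to correlate the voters' choices. A voter can reach an unreliable copy only if most of these ciphertexts point in a direction assigned to that voter. Thus two voters cannot both fail. Each ciphertext depends only on its own key and earlier ones, so a hybrid argument proves security.

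**Step 3: Exchanging key and input.** The coefficients of the decryption polynomials form the example, and the monomials of the key form the target. This exchange of roles is analogous to the one in Nanashima's construction of auxiliary-input primitives. It turns polynomials of degree $n^{1-\Omega(1)}$ into linear forms in dimension $2^{n^{1-\Omega(1)}}$.

## Appendix A. Learning Tame Gates

Throughout the appendices, implicit constants may depend on $F$, and $[E]$ is the indicator of the condition $E$.

### A.1. Polynomials for Modular Gates

**Lemma 10.** *Let $Z$ be an integer affine form on $\{0,1\}^K$, and let $P$ be a power of $p$.*

1. *Every Boolean function of $Z\bmod P$ has degree less than $P$ over $\mathbb F_p$.*
2. *If a Boolean function $g$ has degree $d$ over $\mathbb F_p$ and $u^0,u^1\in U_p$, then $z\mapsto u^{g(z)}$ is a polynomial of degree $O(d)$ with coefficients in $U_p$.*

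**Proof.** Reduce the coefficients of $Z$ modulo $P$ so that they are nonnegative. Then $\binom Zi$ is an elementary symmetric polynomial in repeated variables and constants, so it has integer coefficients and degree at most $i$. For $i<P$, Lucas's theorem shows that its value modulo $p$ depends only on $Z\bmod P$. The matrix $\big(\binom yi\big)_{0\le y,i<P}$ is unitriangular. Hence these functions span all $\mathbb F_p$-valued functions of $Z\bmod P$.

For the second claim, lift the polynomial for $g$ to an integer polynomial $\tilde g$. Then $\tilde g^{\,p^{\nu-1}}\equiv g\pmod{p^\nu}$ on the cube. Use $u^0+\tilde g^{\,p^{\nu-1}}(u^1-u^0)$. ∎

### A.2. Proof of Theorem 4

If the core is nonempty, constant maps $\ell_p$ show that $\mathscr C[G]\subseteq\mathscr C[F]$. If it is empty, $\mathscr C[G]$ is trivial. This proves one direction.

For the other, fix a target and write $u(x)=(\ell_p(x))_p$. By Lemma 10, every indicator $[\ell_p(x)=\xi]$ has degree at most some constant $d_0$ over $\mathbb F_p$.

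Given a sample, repeat the following step while possible. Find a prime $p$, a bit $b$, and an $\mathbb F_p$-polynomial $g$ of degree at most $d_0$ such that $g$ vanishes on all remaining examples labeled $1-b$, but not on all remaining examples. Append the rule "if $g(x)\ne0$, output $b$" to a list, and remove the examples it covers.

Each step is a linear algebra computation. For its prime, it strictly enlarges the space of polynomials of degree at most $d_0$ that vanish on the remaining examples. There are therefore at most $t(N+1)^{d_0}$ steps. The list has description length $\mathrm{poly}(N)$, independently of the sample size, and it labels all removed examples correctly.

At termination, $u(x)$ lies in the core for every remaining example. Suppose otherwise. Among the slices deleted in Definition 3, consider the first one, say $u_p=\xi$, that contains $u(x)$ for some remaining $x$. All remaining examples with $\ell_p(x)=\xi$ lie in that slice and so have the same label. Thus $[\ell_p(x)=\xi]$ would allow another step.

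Call $x$ *exceptional* for a list if the list labels it incorrectly, or if no rule applies and $u(x)$ is outside the core. The sample has no exceptional point for our list. By a union bound over lists, a sample of size $\mathrm{poly}(N,1/\eta,\log(1/\delta))$ makes the exceptional probability at most $\eta$, with confidence $1-\delta$.

Let a learner for $\mathscr C[G]$ use $m$ examples for error $\epsilon$ and confidence $1-\delta$, and set $\eta=\epsilon\delta/m$. Run it on fresh examples to which no rule applies, and use its hypothesis at the end of the list.

If such examples have probability below $\epsilon$, any prediction on them is adequate. Otherwise we obtain $m$ of them in polynomially many draws, with high probability. Except with probability $m\eta/\epsilon=\delta$, all of them are labeled by $G(h(x))$. The combined hypothesis has error $O(\epsilon)$ with probability $1-O(\delta)$.

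When $r\le1$, the class $\mathscr C[G]$ consists of halfspaces or constants and is learned by linear programming. ∎

### A.3. Proofs of Corollaries 8 and 9

Corollary 8 follows directly from Theorems 4 and 7.

For Corollary 9, suppose that $V$ contains two primes. The top gate of $\mathsf{Agree}_V$ has no constant slice and depends on its modular inputs, so it is not tame. Thus the first statement implies the second.

Conversely, by Theorems 4 and 7 it suffices to consider an $F$ with an agreement restriction on such a set $V$. Let $(g_v)_{v\in V}$ be the gates of a target in $\mathsf{Agree}_V$. By Lemma 10, each map $x\mapsto u_p^{g_p(x)}$ has constant degree. If $\infty\in V$, each coordinate of $u_\infty^{g_\infty(x)}$ is a halfspace or a constant. Replace $x$ by its monomials of bounded degree, and negate the labels if necessary. The target now belongs to $\mathscr C[F]$, so a learner for $\mathscr C[F]$ would learn $\mathsf{Agree}_V$. ∎

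## Appendix B. The Structure of Gates That Are Not Tame

**Definition 11 (Committee).** A *committee* for $F$ divides the places into *voters* and *selectors*. Each place $v$ has two values $u_v^0,u_v^1\in U_v$, possibly equal. If $\infty$ is a voter, it also has a value $u_\infty^*$.

For a bit $b$, the *fallback* of a prime voter $p$ is $u_p^{1-b}$, and the fallback of the voter $\infty$ is $u_\infty^*$. Each voter $v$ specifies a bit $\sigma(v,w)$ for every selector $w$. The following must hold for both values of $b$.

- **(C1)** If every voter $v$ takes $u_v^b$ and each selector takes either of its two values, then $F=b$.
- **(C2)** If one voter $v$ takes its fallback, every other voter $v'$ takes $u_{v'}^b$, and each selector $w$ takes $u_w^{\sigma(v,w)}$, then $F=b$.

**Lemma 12.** *A unate gate that is not tame has a committee.*

**Proof.** Order each $U_v$ so that $F$ is nondecreasing. The core $\prod_pW_p$ is nonempty. Make every place a voter. Let $u_p^0,u_p^1$ be the least and greatest elements of $W_p$, and let $u_\infty^0,u_\infty^1$ be those of $U_\infty$.

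The slice $u_p=u_p^0$ of the core is not constant, so $F=1$ at its greatest point. Likewise, $F=0$ at the least point of the slice $u_p=u_p^1$. This is (C2) for $p$.

Since $F$ is not tame, there is a value $u_\infty^*$ for which $F(u_\infty^*,\cdot)$ is not constant on the core. This function is $0$ at the least point of the core and $1$ at the greatest. That gives (C2) for $\infty$, and (C1) follows by monotonicity. ∎

**Lemma 13.** *A gate that is not unate has an agreement restriction or a committee.*

**Proof.** Some change of value at one place increases $F$ under one setting of the other places and decreases it under another. Choose such a configuration in which the two settings differ in as few places as possible, say $k\ge1$. It gives a Boolean restriction $f(x,y)$, with $y\in\{0,1\}^k$, such that

$$f(x,\mathbf 0)=x,\qquad f(x,\mathbf 1)=1-x.$$

If $k=1$, this is an agreement restriction. Assume $k\ge2$.

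By minimality, an increasing edge and a decreasing edge of the cube in the same direction must differ in all other coordinates. Consequently:

> (∗) A variable of $f$ that has both an increasing and a decreasing edge has no further nonconstant edge.

Call $y$ *inner* if $y\notin\{\mathbf0,\mathbf1\}$. Applying (∗) to $x$ shows that $f(x,y)=g(y)$ is independent of $x$ for inner $y$.

Let $\delta_i$ be the $i$-th unit vector and $\bar\delta_i$ its complement. For a suitable $x$, the edge from $\mathbf0$ to $\delta_i$ is nonconstant, and it increases exactly when $g(\delta_i)=1$. For a suitable $x$, the edge from $\bar\delta_i$ to $\mathbf1$ is nonconstant, and it increases exactly when $g(\bar\delta_i)=0$. By (∗), the indices fall into three sets.

- For $i\in I_+$, we have $g(\delta_i)=1$ and $g(\bar\delta_i)=0$, and $f$ is nondecreasing in $y_i$.
- For $i\in I_-$, we have $g(\delta_i)=0$ and $g(\bar\delta_i)=1$, and $f$ is nonincreasing in $y_i$.
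- For $i\in I_0$, we have $g(\delta_i)=g(\bar\delta_i)$, and $g$ is unchanged along every $y_i$-edge between inner points.

Suppose first that all indices are in $I_0$. Then $g$ is constant: the inner points are connected for $k\ge3$, and they are just $\delta_1,\bar\delta_1$ for $k=2$. The function $f$ differs from this constant at exactly two antipodal points. After renaming values, it is an agreement restriction.

Otherwise both $I_+$ and $I_-$ are nonempty. To see this, suppose that $i\in I_+$ and $I_-=\emptyset$. Then $g$ is nondecreasing on inner points. For any $j\ne i$ we get $g(\delta_j)\le g(\bar\delta_i)=0$ and $g(\bar\delta_j)\ge g(\delta_i)=1$, so $j\in I_-$, a contradiction. The other case is symmetric.

Write $y=(y_+,y_-,y_0)$ according to the three sets. For all $x$ and $y_0$,

$$
\begin{aligned}
f&=1 &&\text{if } (y_-=\mathbf0,\ y_+\ne\mathbf0)\ \text{ or }\ (y_+=\mathbf1,\ y_-\ne\mathbf1),\\
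f&=0 &&\text{if } (y_+=\mathbf0,\ y_-\ne\mathbf0)\ \text{ or }\ (y_-=\mathbf1,\ y_+\ne\mathbf1).
\end{aligned}\tag{1}
$$

For the first condition, start at some $\delta_i$ with $i\in I_+$ and raise coordinates in $I_+\cup I_0$. For the second, start at some $\bar\delta_j$ with $j\in I_-$ and lower coordinates in $I_-\cup I_0$. These paths remain inner and keep the value $1$. The second line is symmetric.

Let the voters be the places in $I_+\cup I_-$. A vote for $b$ means $y_i=b$ on $I_+$ and $y_i=1-b$ on $I_-$. All other places are selectors, with two equal values for those fixed by the restriction. If $\infty$ is a voter, set $u_\infty^*=u_\infty^0$.

Equation (1) gives (C1). It also gives (C2), for arbitrary selector bits, whenever the failing voter is not the only member of its set.

If that voter is the only member of its set, a wrong vote makes $(y_+,y_-)$ all zero or all one. Let $f_0,f_1$ be the values of $f$ in these two cases. We need a selector setting with $(f_0,f_1)=(1,0)$ for a voter in $I_+$, and one with $(f_0,f_1)=(0,1)$ for a voter in $I_-$.

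If $I_0=\emptyset$, then $(f_0,f_1)=(x,1-x)$, so both are available. Otherwise fix $i\in I_0$ and put $\gamma=g(\delta_i)=g(\bar\delta_i)$. Moving along inner $I_0$-edges shows that $y_0=\mathbf0$ gives $(f_0,f_1)=(x,\gamma)$ and that $y_0=\mathbf1$ gives $(\gamma,1-x)$. Again both required pairs occur. ∎

## Appendix C. Hardness from LWE

Here $t\ge1$ and $n$ is sufficiently large.

### C.1. Encryption Blocks

Let $q$ be the least prime that is at least $n^{t+3}$. For each prime place we will choose a power $P_p\le n$ of $p$. Put

$$Q=\prod_pP_p,\qquad \lambda=\lceil\log_2q\rceil,\qquad R=n\lambda,\qquad T=\lceil\sqrt n\log_2^2n\rceil.$$

A *block* encrypts a pair $(\rho,\tau)\in\{0,\frac12\}\times\mathbb Z_Q$ under a key $s\in\mathbb Z_q^n$. Let $\Delta$ be the least integer with $\Delta\ge\rho q$ and $\Delta\equiv q\tau\pmod Q$. For a fresh LWE sample, the block is

$$(a,\beta),\qquad \beta=Q(\langle a,s\rangle+e)+\Delta\bmod q.$$

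If the LWE sample is replaced by a uniform one, the block is uniform, whatever the plaintext.

Write $s_j=\sum_{k<\lambda}2^kz_{jk}$ in binary, and let $\{\cdot\}_q$ denote the representative in $(-q/2,q/2)$. The block determines the affine forms

$$Z(z)=\{\beta\}_q+\sum_{j,k}\{-Q2^ka_j\}_q\,z_{jk},\qquad Y(z)=Z(z)/q.$$

Always $|Y|\le(R+1)/2$. At the true key, $Z=qJ+Qe+\Delta$ for an integer $J$ known to the encryptor. If $|e|\le n$, then

$$|J|\le R,\qquad |Y-J-\rho|\le\frac1n,\qquad q^{-1}Z\equiv J+\tau\pmod Q.\tag{2}$$

The condition $|e|\le n$ fails with probability $2^{-\Omega(n)}$.

Call a block *bad* if $|J|>T$.

**Lemma 14.** *Fix a key and polynomially many plaintexts. Except with probability $2^{-\Omega(n)}$, all their blocks satisfy (2) and fewer than $n$ of them are bad.*

**Proof.** For one block, the variables $X_j=q^{-1}\sum_k\{-Q2^ka_j\}_qz_{jk}$ are independent, have mean zero, and lie in $[-\lambda/2,\lambda/2]$. If (2) holds and the block is bad, then $|\sum_jX_j|>T-2$. By Hoeffding's inequality, this event has probability $n^{-\omega(1)}$. These events are independent across blocks. A union bound over sets of $n$ blocks gives probability at most $(\mathrm{poly}(n)\cdot n^{-\omega(1)})^n\le2^{-n}$. ∎

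### C.2. From Low-Degree Decryption to Hardness of Learning

A *layered scheme* encrypts a bit $b$ in $O(\log n)$ layers. Each layer has an independent uniform key and a fixed polynomial number of blocks. Its plaintexts are computed by a polynomial-size circuit from $b$ and from the keys and randomness of earlier layers.

Let $z$ now contain the bits of all keys. The scheme is *$F$-decodable in degree $d$* if each ciphertext determines integer polynomials $\Pi_1,\dots,\Pi_r$ and $U_p$-valued polynomials $\Lambda_p$ in $z$ with the following properties. They have degree at most $d$, and polynomial-size circuits evaluate them from the ciphertext and $z$. For every key and bit,

$$F\big(([\Pi_j(z)\ge0])_{j},\ (\Lambda_p(z))_p\big)=b\tag{3}$$

except with probability $2^{-\Omega(n)}$.

Rational coefficients and strict inequalities are also allowed: clear denominators and use $[\Pi<0]=[-\Pi-1\ge0]$.

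**Lemma 15.** *Assume $\mathrm{LWE}_\kappa$. If some layered scheme is $F$-decodable in degree $d\ge1$ with $d\log n=o(n^\kappa)$, then $\mathscr C[F]$ is hard.*

**Proof.** Map a ciphertext to the string $x$ listing the multilinear coefficients of its polynomials in binary. Use separate fixed-length fields for positive and negative parts. The coefficients are computed by inclusion–exclusion from values at points of Hamming weight at most $d$. Both the length $N$ of $x$ and the cost of computing it are $2^{O(d\log n)}$.

For fixed $z$, each $\Pi_j(z)$ and $\Lambda_p(z)$ is linear in the bits of $x$. The left side of (3) is therefore a function $f_z\in\mathscr C[F]$.

Suppose that a polynomial-size predictor uses $m$ examples and has advantage $1/\mathrm{poly}(N)$. Encrypt $m+1$ independent uniform bits under the same keys. Give the predictor all the resulting strings, with the first $m$ bits as labels. For fixed keys, the strings are independent and identically distributed. All $m+1$ bits agree with $f_z$ except with probability $(m+1)2^{-\Omega(n)}$. So the predictor guesses the last bit with advantage $2^{-O(d\log n)}$.

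Now replace the layers by uniform blocks one at a time, beginning with the last. At the end, the last bit is independent of the predictor's input. Hence some replacement changes its success probability by $2^{-O(d\log n)}$.

An LWE distinguisher simulates that replacement as follows. It generates the earlier layers with keys of its own, computes the plaintexts of the current layer, and builds that layer from its challenge samples. It makes all later layers uniform. Its size and inverse advantage are $2^{O(d\log n)}=2^{o(n^\kappa)}$, contradicting $\mathrm{LWE}_\kappa$. ∎

### C.3. Agreement Between a Halfspace and One Prime

**Lemma 16.** *If $F$ has an agreement restriction on $\{\infty,p\}$, then some layered scheme is $F$-decodable in degree $O(\sqrt n\log n)$.*

**Proof.** After renaming values, the restriction is XOR. Let $P=P_p$ be the least power of $p$ that is at least $\sqrt n$, and let the powers for all other primes be $1$. Encrypt $b$ in one block, with

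$$\tau=\lceil bP/2\rceil,\qquad \rho=\tau-bP/2.$$

Define $\psi(y)=\lfloor(2y+\frac12)/P\rfloor\bmod2$. It satisfies $\psi(y+P/2)=1-\psi(y)$, and all its jumps occur at odd multiples of $1/4$. By (2),

$$\psi(Y)\oplus\psi(q^{-1}Z\bmod P)=\psi(J+\rho)\oplus\psi(J+\tau)=b.$$

The second term has degree less than $P$ over $\mathbb F_p$ by Lemma 10. The first is determined by the sign of $\prod_y(Y-y)$, where $y$ ranges over the $O(R/P)$ jumps in $[-R,R]$. Use these two bits to choose the values at $p$ and $\infty$, and keep the other places fixed. ∎

### C.4. An Encryption Scheme for Every Committee

**Lemma 17.** *If $F$ has a committee, then some layered scheme is $F$-decodable in degree $O(n^{1-1/(4t)}\log^4n)$.*

**Proof.** Let $\|\cdot\|$ denote distance to zero in $\mathbb R/\mathbb Z$. Set

$$L=20(t+1),\qquad c=4\lceil\log_2n\rceil,\qquad M_0=\lceil n^{1/(4t)}\rceil,\qquad M=M_0^t=O(n^{1/4}).$$

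Let $P_p$ be the least power of $p$ that is at least $LR/M_0$. Then $P_p=O(n^{1-1/(4t)}\log n)$ and $4T+2\le P_p\le n$.

Assign to the voters distinct multiples $\phi_v$ of $1/(t+1)$ in $\mathbb R/\mathbb Z$. They are at least $20/L$ apart.

**A common angle with chosen offsets.** By Dirichlet's simultaneous approximation theorem, there are integers $1\le j\le M$ and $j_p$ with $|jP_p/R-j_p|\le1/M_0$ for every $p$. For $\alpha=j/R$, this gives

$$\Big|\alpha-\frac{j_p}{P_p}\Big|\le\frac1{LR},\qquad 0<\frac{j_p}{P_p}\le\frac1L.$$

For a block with $\rho=0$, define one angle for each place:

$$\theta_\infty=\alpha Y\bmod1,\qquad \theta_p=\frac{j_p\,(q^{-1}Z\bmod P_p)}{P_p}\bmod1.$$

Suppose that offsets $o_v\in\mathbb R/\mathbb Z$ are prescribed for all places. The multiples of $j_p/P_p$ are $1/L$-dense on the circle. By the Chinese remainder theorem, we can therefore choose $\tau$ so that $\|j_p\tau/P_p-(o_p-o_\infty)\|\le1/L$ for all $p$. With $\Theta=\alpha J-o_\infty$, equation (2) yields

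$$\|\theta_v-\Theta-o_v\|\le2/L\qquad\text{for every place }v.\tag{4}$$

The encryptor chooses the offsets before generating the block. It does not control $\Theta$.

**Layer 0.** Let $\mathbb G=\{0,1/L,\dots,(L-1)/L\}$ and $\Gamma=\mathbb G^c$, so $|\Gamma|=\mathrm{poly}(n)$. For each $g\in\Gamma$, generate a block with

$$\rho=b/2,\qquad \tau\equiv b\lfloor P_p/2\rfloor\pmod{P_p}\quad\text{for all }p.$$

Denote its forms by $Z^{(g)},Y^{(g)}$. Let $B\subseteq\Gamma$ be the set of positions of bad blocks, and put $B_{v,0}=B$ for each voter $v$.

**Layers $k=1,\dots,c$.** Each of these layers is one block. For each voter $v$, choose $y_v$ to maximize

$$\big|\{g\in B_{v,k-1}:\|g_k-y\|\le2/L\}\big|$$

over $y\in\mathbb R/\mathbb Z$. A maximum is attained on $\mathbb G$, because rounding $y$ down to $\mathbb G$ loses no grid point of this window.

Prescribe $o_v=y_v-\phi_v$ for voters and $o_w=0$ for selectors, and generate the block. Write $Y_k,\Theta_k,\theta_{v,k}$ for its quantities. Then set

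$$B_{v,k}=\{g\in B_{v,k-1}:\|g_k-\theta_{v,k}\|\le2/L\}.$$

The plaintext of layer $k$ depends only on earlier layers, so this is a layered scheme. From now on assume that all blocks satisfy (2) and that $|B|<n$. By Lemma 14 and the noise bound, this fails with probability $2^{-\Omega(n)}$.

**At most one voter is exposed.** Call a voter $v$ *exposed* if $B_{v,c}\ne\emptyset$. We claim that an exposed voter satisfies

$$\|\Theta_k-\phi_v\|\le6/L\quad\text{for more than }3c/4\text{ indices }k.\tag{5}$$

Suppose that the inequality fails at layer $k$. By (4), $\|\theta_{v,k}-y_v\|>4/L$. The windows of radius $2/L$ around $\theta_{v,k}$ and $y_v$ are then disjoint. The window around $y_v$ captures at least as many members of $B_{v,k-1}$ as the other, so

$$|B_{v,k}|\le|B_{v,k-1}|/2.$$

Since $|B|<n$, this happens fewer than $\log_2n\le c/4$ times for an exposed voter. This proves (5).

The arcs of radius $6/L$ around different $\phi_v$ are disjoint. Hence at most one voter is exposed.

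It remains to compute a value for each place in low degree, with three guarantees:

- **(a)** Every voter outputs $u_v^b$ or its fallback.
- **(b)** A voter that is not exposed outputs $u_v^b$.
- **(c)** Every selector $w$ outputs one of its two values, and outputs $u_w^{\sigma(v,w)}$ if $v$ is exposed.

Conditions (C1) and (C2) then give (3).

For the place $\infty$ we use an elementary fact. Every fixed continuous 1-periodic function can be approximated within $1/4$ on $[-M-1,M+1]$ by a polynomial of degree $O(M)$ with rational coefficients of $\mathrm{poly}(M)$ bits. To obtain it, approximate within $1/8$ by a fixed trigonometric polynomial, truncate its Taylor series at a large constant multiple of $M$, and round the coefficients.

**Prime voters.** The voter $p$ rounds each $\theta_{p,k}$ down to $\mathbb G$, obtaining a position $g\in\Gamma$. It outputs $u_p^0$ if $q^{-1}Z^{(g)}$ is congruent modulo $P_p$ to an integer in $[-T,T]$, and $u_p^1$ otherwise. This gives (a).

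If $p$ is not exposed, then $g\notin B$. The residue is then $J+b\lfloor P_p/2\rfloor$ with $|J|\le T$. Since $\lfloor P_p/2\rfloor>2T$, we get (b).

The chosen bit is a sum, over $g\in\Gamma$, of products of $c+1$ Boolean functions, each depending on one affine form modulo $P_p$. By Lemma 10, the output has degree $O(cP_p)$.

**Selectors.** For a selector $w$, fix a continuous piecewise linear function $f_w:\mathbb R/\mathbb Z\to[-1,1]$ that equals $2\sigma(v,w)-1$ within distance $8/L$ of each $\phi_v$. These arcs are disjoint, so such a function exists. The selector chooses its value by the bit

$$\Big[\sum_{k=1}^cf_w(\theta_{w,k})\ge0\Big].$$

If $v$ is exposed, (4) and (5) show that more than $3c/4$ terms equal $2\sigma(v,w)-1$. The sum then has the required sign and absolute value greater than $c/2$. This proves (c).

For a prime selector, the bit is a function of $c$ residues and has degree $O(cP_p)$. For the selector $\infty$, replace $f_w$ by its polynomial approximation, evaluated at $\alpha Y_k\in[-M,M]$. The sum changes by at most $c/4$, so (c) still holds. The degree is $O(M)$.

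**The voter $\infty$.** For $i\in\{0,1\}$, define

$$A_i(y)=\prod_{l=-T}^{T}\big(16(y-l-i/2)^2-1\big),\qquad H=(64R^2)^{2T+1}.$$

Equation (2) gives

$$
\begin{aligned}
A_{1-b}(Y^{(g)})&\ge1&&\text{for all }g,\\
A_b(Y^{(g)})&\le-\tfrac12&&\text{for }g\notin B,\\
|A_b(Y^{(g)})|&\le H&&\text{for all }g.
\end{aligned}\tag{6}
$$

In the first line, every factor is at least $1$. In the second, the factor with $l=J$ is at most $-1/2$, and all others are at least $1$. In the third, every factor has absolute value at most $64R^2$.

We combine these tests with weights concentrated near the voter's angles. Let $\omega:\mathbb R/\mathbb Z\to[0,1]$ be continuous, equal to $1$ for $\|y\|\le1/L$ and to $0$ for $\|y\|\ge2/L$. Let $\tilde\omega$ be its polynomial approximation. Choose an integer $E=O(T\log n)$ with $9^E>2|\Gamma|H$, and put

$$K_g=\prod_{k=1}^c\tilde\omega(\alpha Y_k-g_k)^{2E},\qquad S_i=\sum_{g\in\Gamma}K_g\,A_i(Y^{(g)}).$$

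The degree of $S_i$ in the key bits is $O(cEM+T)=O(n^{3/4}\log^4n)$.

Call $g$ *near* if $\|g_k-\theta_{\infty,k}\|\le2/L$ for all $k$. Choose $g^*$ by maximizing $|\tilde\omega(\alpha Y_k-g_k)|$ separately in each coordinate. Each maximum is at least $3/4$, while a coordinate at distance greater than $2/L$ gives at most $1/4$. Thus $g^*$ is near and $K_{g^*}>0$. Moreover, $0\le K_g\le9^{-E}K_{g^*}$ for every $g$ that is not near.

The first line of (6) gives $S_{1-b}>0$. If $\infty$ is not exposed, no near position is bad, and therefore

$$S_b\le K_{g^*}\Big(-\frac12+|\Gamma|H\,9^{-E}\Big)<0.$$

Let the voter output $u_\infty^i$ if $S_i<0$, and $u_\infty^*$ if neither sum is negative. This satisfies (a) and (b).

Each coordinate of this output needs only one polynomial inequality. It differs from the corresponding coordinate of $u_\infty^*$ in one of four ways: never, exactly when $S_0<0$, exactly when $S_1<0$, or exactly when one of the two is negative. Since $S_{1-b}>0$, the last condition is equivalent to $S_0S_1<0$.

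All these functions can be evaluated by polynomial-size circuits, and their degrees are within the stated bound. ∎

### C.5. Proof of Theorem 7

A gate with no prime place is tame, so $t\ge1$. By Lemmas 12 and 13, $F$ has a committee or an agreement restriction. By hypothesis, an agreement restriction can only be on a set $\{\infty,p\}$.

In either case, Lemma 16 or Lemma 17 gives a layered scheme that is $F$-decodable in degree $d=O(n^{1-1/(4t)}\log^4n)$. For $\kappa>1-1/(4t)$ we have $d\log n=o(n^\kappa)$. Lemma 15 now shows that $\mathscr C[F]$ is hard. ∎
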